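# Transitive marginal hazard ratios for multiple or factorial treatments: overlap weighting of risk sets and a sharp efficiency bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that compare three or more treatments on a survival outcome usually report hazard ratios from a single, possibly propensity score weighted, Cox model. We show that this model can assign an arbitrary hazard ratio to two treatments whose hazards are exactly proportional, because a third treatment contaminates the comparison. Separate two-arm fits avoid contamination but contradict one another. In this paper, we determine what can be achieved by an analysis that is transitive and is correct for every proportional pair. Our main theorem shows that, to first order at proportional hazards, every regular estimator with these properties must apply one common time weight to all arms. It also gives the sharp semiparametric variance bound, allowing for confounding. We construct a tuning-free estimator by overlap weighting the risk sets. It reduces to Cox's estimator for two arms, has a robust sandwich variance, and attains the bound when covariates are absent or not prognostic. In that case we also find the sharp constant for its loss of efficiency. Finally, we establish two limits. The only transitive, rank-invariant and continuous hazard ratio that depends on two arms alone is the ratio of final cumulative hazards. No uniformly valid analogue exists for contrasts of three or more arms, including factorial interactions.

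**Keywords: contamination bias, factorial design, hazard ratio, multiple treatments, overlap weights, semiparametric efficiency, transitivity**

## 1 Introduction

The Cox model [1], weighted by propensity scores, is a standard tool for estimating a marginal hazard ratio (MHR) from observational data [2]. Zhao, Yang and Li [3] developed it for multiple and factorial treatments with general balancing weights [4, 5]. They proved consistency and derived a sandwich variance when all treatments have proportional hazards. This condition is demanding, since one treatment with an early risk or a delayed benefit violates it. With two arms, a violation has a limited consequence: the fit still converges to an average of the time-varying hazard ratio [6–9]. Zhao et al. advise against the model when proportionality fails, but describe its multi-arm limit as such an average too. We show that with three arms it need not be one.

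The obvious alternative is to fit each pair of arms separately. The hazard ratio of A to C is then no longer the product of those of A to B and B to C, and a factorial interaction depends on the order in which it is computed. Failures of transitivity are well documented for rank tests and win ratios [10–12]. The ratio of cumulative hazards at a fixed time is transitive [13], but it is imprecise when late risk sets are small. The ratio of average hazards is also transitive [14], but it generally differs from the hazard ratio under proportionality. This leaves a basic question. Which analyses are both transitive and correct for every proportional pair, and how precise can they be?

The closest work concerns uncensored outcomes. Li and Li [5] obtained transitive comparisons by weighting all arms to one population, and showed that harmonic-mean weights minimize total variance under homoscedasticity. Goldsmith-Pinkham, Hull and Kolesár [15] identified contamination bias in linear regressions with multiple treatments and derived optimal common weights that remove it. Both papers optimize within a chosen class of weighted averages. We borrow their harmonic weighting, with time in the role of the covariate. We also use ratios of integrated hazards, which go back to Kalbfleisch and Prentice [16] and Andersen [17].

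This paper makes three contributions. First, we establish the contamination and remove it with a new multi-arm extension of Cox's estimator (Sections 2.1 and 2.2). Second, and principally, we prove that a common time weight is *necessary* for all regular estimators, linear or not. We derive the resulting sharp efficiency bound and compare it with the pooled fit (Section 2.3). Third, we show that the guarantee cannot be strengthened in two natural directions (Sections 2.4 and 2.5). Section 3 gives a numerical illustration, and the Appendix contains the proofs.

## 2 Transitive hazard ratio estimators for multiple treatments

### 2.1 Weighted marginal Cox model and its contamination

We observe $n$ independent copies of $O=(X,Z,U,\delta)$. The treatment is $Z\in\{0,\dots,J\}$, with $J$ fixed, and the covariate vector $X$ includes a constant. The potential survival and censoring times are $T(z)$ and $C(z)$. We set $U=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$, $N(t)=\delta\mathbf 1\{U\le t\}$ and $Y(t)=\mathbf 1\{U\ge t\}$.

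With $e_z(x)=\Pr(Z=z\mid X=x)$, a balancing weight has the form $w=h(X)/e_Z(X)$. The choice $h=1$ gives inverse probability weights, and $h=(\sum_z1/e_z)^{-1}$ gives overlap weights. The counterfactual survival function in the target population is
$$S_z(t)=E\{h(X)S_z(t\mid X)\}/E\{h(X)\},$$
with hazard $\lambda_z$ and cumulative hazard $\Lambda_z$.

We use the causal assumptions of [3], together with two regularity conditions.

- **(A1)** $T=T(Z)$ and $C=C(Z)$.
- **(A2)** $T(z)\perp\mathbf 1\{Z=z\}\mid X$.
- **(A3)** $e_z(X)>0$.
- **(A4)** $C(z)\perp\{T(z),X\}\mid Z=z$.
- **(A5)** $X$ is bounded. The propensity scores follow a multinomial logistic model with parameter $\gamma$, score $\pi$ and nonsingular information $I$, fitted by maximum likelihood. The function $h(x;\gamma)$ is positive and twice continuously differentiable.
- **(A6)** $C\le T_0$, and $G_z(t)=\Pr(C\ge t\mid Z=z)$ is positive at $T_0$. The conditional hazards $\lambda_z(t\mid x)$ lie between two positive constants on $[0,T_0]$.

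A randomized trial without covariates is the case $X\equiv1$. Time integrals run over $[0,T_0]$.

Arms $a$ and $b$ are *proportional* if $\lambda_a=e^\beta\lambda_b$ for a constant $\beta$. A law is *fully proportional* if every pair is proportional. A table of log hazard ratios is *transitive* if it adds along chains of comparisons. Equivalently, its entries are $\tau_a-\tau_b$ for a vector $\tau$ with $\tau_0=0$. An estimator will always mean such a vector, and we write $\theta_z=e^{\tau_z}$.

Define $F_z(t)=E[w\mathbf 1\{Z=z\}N(t)]$ and $y_z(t)=E[w\mathbf 1\{Z=z\}Y(t)]$. Conditioning on $X$ and using (A1)–(A4) gives
$$y_z=E(h)\,S_zG_z,\qquad dF_z=y_z\,d\Lambda_z.\tag{1}$$
Let $\hat F_z$ and $\hat y_z$ be the sample means with estimated weights, and let $\hat\Lambda_z(t)=\int_0^t d\hat F_z/\hat y_z$. The *pooled* Cox estimator of [3] solves
$$\int\Big\{d\hat F_z-\hat p_z\sum_jd\hat F_j\Big\}=0,\qquad \hat p_z=\frac{\theta_z\hat y_z}{\sum_j\theta_j\hat y_j},\qquad z=1,\dots,J.\tag{2}$$
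Denote its probability limit by $\tau^C$.

**Theorem 1 (Contamination).**

(a) *Let $J=2$ and $\lambda_1=e^\beta\lambda_0$. If $y_1/y_0$ and $\lambda_2/\lambda_0$ are strictly monotone, then $\tau_1^C\ne\beta$.*

(b) *For every $J\ge2$ and all real $\beta,\beta'$, there is an equally allocated randomized trial satisfying (A1)–(A6) in which $\lambda_1=e^\beta\lambda_0$ and $\tau_1^C=\beta'$.*

Part (b) uses arm-dependent censoring, which (A4) permits. Part (a) needs no censoring before $T_0$, because $S_1/S_0$ is strictly monotone whenever $\beta\neq0$.

We now state the property that the pooled fit lacks. A *path* $P_\epsilon$ through a law $P$ is a smooth bounded perturbation of the covariate, treatment and survival distributions. Appendix A.1 gives the exact definition.

**Definition.** An estimator $\hat\tau$ is *pairwise regular* at $P$ if the following holds for each pair $(a,b)$ that is proportional under $P$. Along every path on which that pair remains proportional, with log hazard ratio $\beta_\epsilon$, the statistic
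$$\sqrt n\,(\hat\tau_a-\hat\tau_b-\beta_{1/\sqrt n})$$
has a limit law under $P_{1/\sqrt n}$ that does not depend on the path.

This is the usual regularity requirement of efficiency theory, imposed on each comparison without restricting the other arms.

### 2.2 Risk-set overlap estimator, consistency and robust variance

Choose one of three measures of the size of arm $z$ at time $t$:

- **(R1)** the weighted risk set, $r_z=y_z$;
- **(R2)** the effective risk set, $r_z=y_z(0)\,y_z/\kappa_z$, where $\kappa_z=E[w^2\mathbf 1\{Z=z\}]$;
- **(R3)** the uncensored risk set, $r_z=S_z$.

Define
$$K(t;\tau)=\Big\{\sum_{j=0}^J\frac1{\theta_jr_j(t)}\Big\}^{-1},\qquad \omega_z(t;\tau)=\frac{K(t;\tau)}{\theta_zr_z(t)},\qquad H_z(\tau)=\int K(t;\tau)\,d\Lambda_z(t).$$
The *risk-set overlap* (RSO) estimand $\tau^*$ solves
$$\tau_z=\log H_z(\tau)-\log H_0(\tau),\qquad z=1,\dots,J.\tag{3}$$
The RSO estimator $\hat\tau^R$ solves the sample version. There we use $\hat S_z(t)=\exp\{-\hat\Lambda_z(t-)\}$ and set $\hat K=0$ once any arm's risk set is empty.

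Under (R1), $\hat\omega_z$ is the generalized overlap weight formed from the risk-set probabilities $\hat p_0,\dots,\hat p_J$ in (2). The estimating equation says that the weighted event total
$$\sum_iw_i\delta_i\mathbf 1\{Z_i=z\}\,\hat\omega_z(U_i;\tau)$$
is the same in all arms.

To account for estimation of the propensity scores, as in [3, 18], define for any function $m(O;\gamma)$
$$m^\circ=m-E(m)+E(\partial_\gamma m)'I^{-1}\pi.$$
Let $dM_z=dN-Y\,d\Lambda_z$ and
$$\xi_z(t)=\Big[w\mathbf 1\{Z=z\}\int_0^t\frac{dM_z}{y_z}\Big]^\circ,\qquad \upsilon_z(t)=\frac{[w\mathbf 1\{Z=z\}Y(t)]^\circ}{y_z(t)},$$
where only $w$ is differentiated in $\gamma$. Under (R1), (R2) and (R3), respectively, let $\zeta_z(t)$ equal
$$\upsilon_z(t),\qquad \upsilon_z(t)+\upsilon_z(0)-[w^2\mathbf 1\{Z=z\}]^\circ/\kappa_z,\qquad -\xi_z(t-).$$
At $\tau^*$, set
$$Q_{zj}=\frac{\int K\omega_j\,d\Lambda_z}{H_z},\qquad \Psi_z=\frac{\int K\,d\xi_z+\int K\sum_j\omega_j\zeta_j\,d\Lambda_z}{H_z}.$$
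Define $J\times J$ matrices by $\mathbf A_{zj}=\mathbf 1\{z=j\}-Q_{zj}+Q_{0j}$ and $\mathbf B_{zj}=E\{(\Psi_z-\Psi_0)(\Psi_j-\Psi_0)\}$.

**Theorem 2.** *Assume (A1)–(A6), with no proportionality.*

(a) *Equation (3) has a unique solution, and iterating its right side converges geometrically from any start. The same holds in any sample in which each arm has an event while all arms are at risk. The contrasts do not depend on the reference arm. For $J=1$ under (R1), $\hat\tau^R$ is the weighted partial likelihood estimator.*

(b) *There is a positive measure $\nu$, common to all pairs, such that $e^{\tau_a^*-\tau_b^*}=\int\Lambda_a\,d\nu/\int\Lambda_b\,d\nu$. Consequently*
$$\inf_t\frac{\lambda_a}{\lambda_b}\le\inf_{t>0}\frac{\Lambda_a}{\Lambda_b}\le e^{\tau_a^*-\tau_b^*}\le\sup_{t>0}\frac{\Lambda_a}{\Lambda_b}\le\sup_t\frac{\lambda_a}{\lambda_b}.$$

(c) *We have $\sqrt n(\hat\tau^R-\tau^*)\to\mathcal N\{0,\mathbf A^{-1}\mathbf B(\mathbf A^{-1})'\}$, and the plug-in sandwich estimator is consistent. The estimator is pairwise regular at every law.*

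Thus each reported MHR is a weighted average of that pair's own ratios $\log S_a(t)/\log S_b(t)$. It is exact for a proportional pair, and it never reverses the order of two survival curves that do not cross. Under (R3), the estimand does not depend on censoring.

### 2.3 Necessity of a common weight and the efficiency bound

We compare precision at fully proportional laws, where all pairwise regular estimators have the same target $\tau$. Following [5], we sum over all comparisons. Let $\mathcal V(\hat\tau)$ be the sum over $a<b$ of the second moments of the limit laws of $\sqrt n\{\hat\tau_a-\hat\tau_b-(\tau_a-\tau_b)\}$.

Let $\mathcal T$ be the closed linear span of the scores of paths through $P$. For $k\in L_2[0,T_0]$, let $\varphi_z(k)$ be the projection of $\theta_z^{-1}\int k\,d\xi_z$ on $\mathcal T$. This is the efficient influence function of $\theta_z^{-1}\int k\,d\Lambda_z$, with $k$ and $\theta_z$ held fixed. Define
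$$V(k)=\sum_{a<b}E\{\varphi_a(k)-\varphi_b(k)\}^2,\qquad V^*=\inf\Big\{V(k):\int k\,d\Lambda_0=1\Big\}.$$

**Theorem 3 (Main theorem).** *Let $P$ be fully proportional and satisfy (A1)–(A6).*

(a) *Let $\hat\tau$ be any estimator that is pairwise regular at $P$, with $\mathcal V(\hat\tau)<\infty$. There is a single $k$ with $\int k\,d\Lambda_0=1$ such that, along a subsequence and for all $z$,*
$$\sqrt n(\hat\tau_z-\tau_z)=\frac1{\sqrt n}\sum_i\{\varphi_z(k)-\varphi_0(k)\}(O_i)+E_{nz},$$
*where the limit of $E_{nz}$ is uncorrelated with the limit of every normalized sum of scores. In particular, $\mathcal V(\hat\tau)\ge V^*$.*

(b) *The bound is sharp. There are estimators $\tilde\tau^{(m)}$, which do not depend on $P$ and are pairwise regular at every law, such that $\mathcal V(\tilde\tau^{(m)})\to V^*$ as $m\to\infty$.*

(c) *Suppose $\lambda_z(t\mid x)$ does not depend on $x$ under $P$. With $K$ computed from (R2),*
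$$V^*=\frac{J}{\int K\,d\Lambda_0}=\mathcal V(\hat\tau^R).$$
*Every pairwise regular estimator that attains this value equals $\hat\tau^R+o_p(n^{-1/2})$.*

Part (a) assumes neither asymptotic linearity nor any form for the estimand away from proportionality. Parts (a) and (b) allow confounding. The condition in (c) covers every randomized trial analyzed without covariates. In observational studies it plays the role that homoscedasticity plays in [5].

The next result shows when the pooled fit lacks pairwise regularity, and how much precision that property costs.

**Theorem 4.** *Let $J\ge2$, and let $P$ be as in Theorem 3.*

(a) *The pooled estimator is pairwise regular at $P$ if and only if every ratio $y_a/y_b$ is constant almost everywhere.*

(b) *In the setting of Theorem 3(c), suppose some positive function $g$ satisfies $\sup_t(r_z/g)\le\rho\inf_t(r_z/g)$ for each $z$. Let $\bar\tau$ be any estimator that is regular along fully proportional paths, such as the pooled estimator. Then*
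$$\mathcal V(\hat\tau^R)\le\frac{(1+\rho)^2}{4\rho}\,\mathcal V(\bar\tau).$$
*The constant is best possible for every $J\ge2$.*

Suppose the arms share a censoring curve $G$, and let $S_+$ and $S_-$ be the highest and lowest survival curves. Taking $g=G\sqrt{S_+S_-}$ gives $\rho=\{S_+(T_0)/S_-(T_0)\}^{1/2}$. If final survival ranges from 50% to 80%, the variance in (b) increases by less than 1.4%, whatever the number of arms, their sizes, or $G$.

### 2.4 Hazard ratios that depend on two arms only

For a nonproportional pair, the RSO weight depends on the other arms. One might prefer a summary $\psi(A,B)$ computed from two arms alone. Here an arm $A$ consists of a cumulative hazard $\Lambda_A$ and a censoring curve, as in (A6), together with a size. Consider three conditions.

1. *Calibration.* If $\Lambda_A=e^\beta\Lambda_B$, then $\psi(A,B)=\beta$.
2. *Rank invariance.* The value of $\psi$ is unchanged when the same increasing bi-Lipschitz bijection of $[0,T_0]$ is applied to time in both arms.
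3. *Continuity.* For arms of unit size with no censoring before $T_0$, $\psi$ is continuous in $(\Lambda_A,\Lambda_B)$ in the supremum norm.

**Theorem 5.** *Let $\psi$ satisfy these conditions, and put $D=\sup_{A,B,C}|\psi(A,B)+\psi(B,C)-\psi(A,C)|$. Then*
$$\sup_{A,B}\Big|\psi(A,B)-\log\frac{\Lambda_A(T_0)}{\Lambda_B(T_0)}\Big|\le3D.$$
*In particular, the log ratio of final cumulative hazards is the only transitive summary that satisfies the three conditions.*

For the two-arm Cox coefficient the left side is infinite, since heavy censoring makes late hazards almost irrelevant to it. Its departures from transitivity are therefore unbounded. The cumulative hazard ratio corresponds to a constant $k$ in Theorem 3. In the setting of part (c), its variance can be an arbitrarily large multiple of $V^*$ when late risk sets are small. A related conflict between transitivity and independence of third parties is known for economic index numbers [19].

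### 2.5 A special case: two-way factorial treatments

Label the combinations $00,10,01,11$ as arms $0,1,2,3$, so that the interaction is $\tau_3-\tau_2-\tau_1$. In the construction for Theorem 1(b), arms 2 and 3 are identical. With $\beta=0$, the first factor therefore has no effect at either level of the second, yet the pooled interaction converges to the arbitrary value $-\beta'$.

By Theorem 2, the RSO interaction is consistent whenever one factor has a proportional effect at each level of the other. The other factor may have any time profile, and the analyst need not know which factor is which. Theorem 3(a) also holds when regularity is required only for the four comparisons that change one factor, because its proof uses only a cycle through the arms.

One might hope to estimate any interaction that is constant in time, even when both factors have time-varying effects. This cannot be done uniformly.

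**Theorem 6.** *Let $c$ satisfy $\sum_zc_z=0$ and have at least three nonzero entries. There are a number $\beta\ne0$ and a class of randomized trials, with hazards between two fixed positive constants, such that:*

- *in each trial, $\sum_zc_z\log\lambda_z(t)$ is identically $0$ or identically $\beta$;*
- *for every $n$, every test between these two cases has worst-case type I and type II error probabilities summing to at least one.*

*For the two-way interaction, $\beta$ can be any nonzero number.*

Thus, without smoothness in time, constancy of a log-hazard contrast permits uniformly consistent estimation only if the contrast is pairwise.

## 3 Numerical illustration

Consider an equally allocated three-arm trial with two periods. Arms 0 and 1 both have hazard 1 throughout. Arm 2 has hazard 3.7 in the first period and 0.3 in the second, as might follow surgery.

Choose the censoring so that $y_0=y_2=v$, where $v(t)\propto e^{-4t}$. Let $y_1=v$ in the first period and $y_1=v/3$ in the second. Divide the periods so that $v$ has the same integral over each. Table 1 gives the solutions of the population estimating equations.

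**Table 1.** Limiting hazard ratios. Arms 0 and 1 have identical survival.

| Method | 1 vs 0 | 2 vs 0 | 2 vs 1 |
|---|---|---|---|
| Pooled Cox model | 0.80 | 2.00 | 2.50 |
| Separate two-arm Cox models | 1.00 | 2.00 | 2.72 |
| RSO, (R1) or (R2) | 1.00 | 2.50 | 2.50 |

The pooled solution has baseline hazards 1.5 and 0.5 in the two periods. The value 2.72 is the positive root of $4x^2-9.4x-4$, and the RSO value 2.50 is the positive root of $6x^2-13.4x-4$.

The pooled fit reports a 20% hazard reduction for an inert treatment. The separate fits give different answers when arm 2 is compared with two identical arms. RSO does neither. If all three hazards were 1, with the same $y_z$, the total variances of RSO and the pooled fit would be in the ratio $3.75:3.60$.

## 4 Discussion

This paper identifies the cost of reporting transitive hazard ratios that remain correct for every proportional pair. Balancing weights place all treatments in a common covariate population. Theorem 3 shows that the treatments must also be compared over a common distribution of time. RSO achieves this without tuning parameters. We suggest (R2) when precision is the priority and (R3) when the estimand should be free of censoring.

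The results have limits. The efficiency bound concerns regular estimators at fully proportional laws. With prognostic covariates RSO remains valid but need not be efficient, and the estimators in Theorem 3(b) are designed to establish sharpness. As in [3], we assume a correct propensity model and censoring that depends only on treatment. We have not studied finite-sample performance. Finally, a scalar summary cannot describe crossing survival curves and should be reported alongside them.

## Appendix A. Proofs of the theorems

### A.1 Setup and notations

Write $\|\cdot\|$ for the norm of $L_2(P)$, $\|\cdot\|_2$ for that of $L_2[0,T_0]$, and $\Delta_n(s)=n^{-1/2}\sum_is(O_i)$.

Collapse all survival times beyond $T_0$ to one point $\infty$. Let $f_z(t\mid x)$ be the conditional density of $T(z)$ with respect to Lebesgue measure plus a unit mass at $\infty$. Let $f_z^w$ be the corresponding density in the target population. By (A6), both are bounded above and away from zero.

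A *path* keeps the censoring laws fixed and, for $\epsilon$ near zero, has
$$dP_{X,\epsilon}=(1+\epsilon s_X)\,dP_X,\qquad \gamma_\epsilon=\gamma+\epsilon\dot\gamma,\qquad f_{z,\epsilon}=f_z+\epsilon\dot f_z+O(\epsilon^2).$$
Here $s_X$ is bounded with mean zero, $\dot f_z$ is bounded and integrates to zero for each $x$, and the remainder is uniform. The *directions* $\alpha=(s_X,\dot\gamma,\dot f)$ form a linear space.

Since all denominators are bounded away from zero, we have uniformly
$$dP_\epsilon/dP=1+\epsilon s+O(\epsilon^2),\qquad \log\lambda_{z,\epsilon}=\log\lambda_z+\epsilon u_z+O(\epsilon^2).$$
The score $s$ and the functions $u_z$ are bounded and linear in $\alpha$. The log likelihood ratio of $P_{1/\sqrt n}^n$ to $P^n$ is $\Delta_n(s)-\|s\|^2/2+o_p(1)$.

We use Le Cam's third lemma in the following form [20, Theorem 6.6]. If $(W_n,\Delta_n(s))$ converges in law to $(W,\Delta)$ under $P$, then under $P_{1/\sqrt n}$ the limit law of $W_n$ is
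$$B\mapsto E\big[\mathbf 1\{W\in B\}\exp(\Delta-\|s\|^2/2)\big].$$
In particular, the limit law of an asymptotically linear statistic with influence function $\iota$ is shifted by $E(\iota s)$.

### A.2 Key identities

**Lemma 1.** *Uniformly in $t$, $\hat\Lambda_z(t)$ and $\log\hat r_z(t)$ are asymptotically linear, with influence functions $\xi_z(t)$ and $\zeta_z(t)$. For $k\in L_2[0,T_0]$ and every path,*
$$\Big\|\int k\,d\xi_z\Big\|\le C\|k\|_2,\qquad E\Big(s\int k\,d\xi_z\Big)=\int ku_z\,d\Lambda_z.\tag{4}$$

*Proof.* By (A5), $w$ and its first two derivatives are bounded near the true $\gamma$. The classes $\{N(t)\}$ and $\{Y(t)\}$, multiplied by a fixed bounded function, are Donsker. Also $\hat\gamma$ has influence function $I^{-1}\pi$. Taylor expansion therefore shows that $\hat F_z$, $\hat y_z$ and $\hat\kappa_z$ are uniformly asymptotically linear, with influence functions given by the operation $\circ$.

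Stieltjes integration is Hadamard differentiable in the supremum norm at functions of bounded variation, provided the variation of the integrator stays bounded [20, Lemma 20.10]. Since $y_z(T_0)>0$, the delta method gives the first assertion.

The inequality in (4) holds because $w$, $\partial_\gamma w$, $1/y_z$ and the hazards are bounded. For the identity, $E(\pi s)=I\dot\gamma$ implies
$$E(m^\circ s)=\frac d{d\epsilon}E_\epsilon\, m(O;\gamma_\epsilon)\Big|_{\epsilon=0}.$$
Take $m=w\mathbf 1\{Z=z\}\int k\,dM_z/y_z$, with $\Lambda_z$ and $y_z$ fixed at $P$. By (1), its expectation under $P_\epsilon$ is $\int k\,(y_{z,\epsilon}/y_z)(\lambda_{z,\epsilon}-\lambda_z)\,dt$. The derivative at zero is $\int ku_z\,d\Lambda_z$. ∎

**Lemma 2.**

(i) *For each arm $z$ and bounded function $v$, there is a direction $R_zv$, linear in $v$, with $u_z=v$ and $u_j=0$ for $j\ne z$. Its score has norm at most $C\|v\|_2$.*

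(ii) *Suppose $\lambda_a=e^\beta\lambda_b$, and a direction has $u_a-u_b\equiv c$. Then some path with this direction satisfies $\lambda_{a,\epsilon}=e^{\beta+\epsilon c}\lambda_{b,\epsilon}$ exactly. If $P$ is fully proportional and all $u_z-u_0$ are constant, the path can be chosen fully proportional.*

*Proof.* (i) Perturb only arm $z$, taking for every $x$
$$\dot f_z(t\mid x)=f_z^w(t)\Big\{v(t)\mathbf 1\{t\le T_0\}-\int_0^{t\wedge T_0}v\,d\Lambda_z\Big\}.$$
This is the derivative of the density with hazard $(1+\epsilon v)\lambda_z$. It does not depend on $x$, so it is also the derivative of $f_{z,\epsilon}^w$. Hence $u_z=v$. The score is bounded in absolute value by $C\{\delta|v(U)|+\int|v|\}$, which gives the norm bound.

(ii) Start with any path having the given direction. Let $f_\epsilon^\dagger$ be the density with hazard $e^{\beta+\epsilon c}\lambda_{b,\epsilon}$. This hazard equals $\lambda_{a,\epsilon}+O(\epsilon^2)$. Hence $f_\epsilon^\dagger-f_{a,\epsilon}^w$ is uniformly $O(\epsilon^2)$, and it integrates to zero.

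Add this difference to $f_{a,\epsilon}(\cdot\mid x)$ for every $x$. For small $\epsilon$ the result is a positive density, the direction is unchanged, and the target density is exactly $f_\epsilon^\dagger$. For the last assertion, make this correction for each $a\ge1$ with $b=0$. ∎

### A.3 Proof of Theorem 1

The population log partial likelihood is
$$\sum_z\tau_zF_z(T_0)-\int\log\Big(\sum_j\theta_jy_j\Big)\sum_zdF_z.$$
On $\{\tau_0=0\}$ it is strictly concave and tends to $-\infty$ at infinity. Its sample version is concave and converges pointwise, so the maximizers converge [21]. The maximizer $\tau^C$ is characterized by
$$\int y_z(\lambda_z-\theta_z\bar\lambda)\,dt=0\quad(z=0,\dots,J),\qquad \bar\lambda=\frac{\sum_jy_j\lambda_j}{\sum_j\theta_jy_j}.\tag{5}$$

(a) Suppose $\theta_1=e^\beta$. Define
$$L=y_0(\bar\lambda-\lambda_0)=\frac{y_0y_2(\lambda_2-\theta_2\lambda_0)}{\sum_j\theta_jy_j}.$$
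The equations for arms 0 and 1 give $\int L=\int(y_1/y_0)L=0$. Since $\lambda_2/\lambda_0$ is strictly monotone and $\int L=0$, the function $L$ changes sign exactly once, at some $t_*$. Then
$$\{y_1/y_0-(y_1/y_0)(t_*)\}\,L$$
has one strict sign almost everywhere. Its integral is zero, which is a contradiction.

(b) Interchanging arms 0 and 1 if necessary, assume $\beta'\ge\beta$. Let $v(t)=e^{-ct}$, and split $[0,T_0]$ into two periods with equal integrals of $v$. Take $\lambda_0=1$ and $\lambda_1=e^\beta$. For $z\ge2$, let $\lambda_z$ be 1 in the first period and $q\ge1$ in the second.

Choose the censoring so that $S_zG_z=v$, except that $S_1G_1=\eta v$ in the second period, where $0<\eta\le1$. These are valid censoring curves whenever $c$ exceeds all the hazards. For fixed $\beta$, the solution of (5) depends only on $(\eta,q)$. It is continuous in them, including at $\eta=0$, because the first period keeps the objective strictly concave and coercive.

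At $q=1$ we have $\theta_1=e^\beta$. At $\eta=0$, comparing the equations of arms $0$ and $z\ge2$ gives $\theta_z=(1+q)/2$. The equation of arm 1 gives $\theta_1\bar\lambda=e^\beta$ in the first period. The definition of $\bar\lambda$ then yields
$$\theta_1=e^\beta\,\frac{1+(J-1)(1+q)/2}{J}.$$
Choose $q$ large and then $\eta>0$ small, so that $\theta_1>e^{\beta'}$. The intermediate value theorem in $q$ completes the proof. ∎

### A.4 Proof of Theorem 2

(a) Let $\Phi(\tau)$ denote the right side of (3). Since $\partial K/\partial\tau_j=K\omega_j$, the Jacobian of $(\log H_z)_{z=0}^J$ is the stochastic matrix $Q(\tau)$. Put
$$\Gamma=\sup_{j,l,t,t'}\frac{r_j(t)\,r_l(t')}{r_j(t')\,r_l(t)}<\infty.$$
Then $\omega_j(t;\tau)\ge\omega_j(0;\tau)/\Gamma$, so $Q_{zj}\ge\omega_j(0;\tau)/\Gamma$ for every $z$. The rows of $Q$ thus share a common part of mass $1/\Gamma$. With $\operatorname{osc}(x)=\max_zx_z-\min_zx_z$, it follows that
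$$\operatorname{osc}(Qx)\le(1-1/\Gamma)\operatorname{osc}(x).$$
Oscillation is a norm on $\{\tau_0=0\}$, so $\Phi$ is a contraction. This proves existence, uniqueness, geometric convergence and invertibility of $\mathbf A$. The same proof applies to the sample on the interval where all arms are at risk.

Equation (3) says that $H_z/\theta_z$ is the same for all $z$. This condition is unchanged when $\theta$ is rescaled, so the reference arm is irrelevant. For $J=1$ under (R1), we have $\hat\omega_1=\hat p_0$ and $\hat\omega_0=\hat p_1$. The sample equation becomes $\int\hat p_0\,d\hat F_1=\int\hat p_1\,d\hat F_0$, which is (2).

(b) Each $r_z$ is positive, left-continuous and nonincreasing, and so is $K$. Hence $K(t)=\nu([t,T_0])$ for a positive measure $\nu$. Fubini's theorem gives $H_z=\int\Lambda_z\,d\nu$. The identity and the inequalities follow.

(c) The derivative of $K$ with respect to $\log r_j$ is $K\omega_j$. By Lemma 1 and the delta method, $\log\hat H_z(\tau^*)$ has influence function $\Psi_z$. The sample contraction gives
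$$\operatorname{osc}(\hat\tau^R-\tau^*)\le\hat\Gamma\operatorname{osc}\{\hat\Phi(\tau^*)-\Phi(\tau^*)\}=O_p(n^{-1/2}).$$
The sample Jacobian converges uniformly near $\tau^*$. Taylor expansion therefore yields
$$\sqrt n\,\mathbf A(\hat\tau^R-\tau^*)=\{\Delta_n(\Psi_z-\Psi_0)\}_{z=1}^J+o_p(1),\tag{6}$$
which proves normality.

The plug-in values $\hat\Psi_z(O_i)$ are formed by arithmetic operations and Stieltjes integration from uniformly consistent functions. These functions have uniformly bounded variation, and the denominators stay away from zero. Integration by parts gives $\max_i|\hat\Psi_z(O_i)-\Psi_z(O_i)|\to_p0$. Since $\Psi_z$ is bounded, the sandwich estimator is consistent.

If $a$ and $b$ are proportional, then $d\Lambda_a/H_a=d\Lambda_b/H_b$. Rows $a$ and $b$ of $Q$ coincide, and the terms in $\zeta$ cancel from $\Psi_a-\Psi_b$. By (6), $\hat\tau_a^R-\hat\tau_b^R$ has influence function
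$$\frac{\int K\,d\xi_a}{H_a}-\frac{\int K\,d\xi_b}{H_b}.\tag{7}$$
By (4), its covariance with a score is $\int K(u_a-u_b)\,d\Lambda_a/H_a$. On a path that keeps the pair proportional, this is the derivative of $\beta_\epsilon$. Le Cam's third lemma gives pairwise regularity. ∎

### A.5 Proof of Theorem 3

The proof has four steps. The first two establish (a), and the last two establish (b) and (c).

**Step 1: the constraint from one pair.** Let $W_n=\sqrt n(\hat\tau-\tau)$, which is tight under $P$. The space $\mathcal T$ is separable. Apply a diagonal argument to an orthonormal basis, followed by $L_2$ approximation. Every subsequence then has a further subsequence along which $W_n$ and the $\Delta_n(s)$, $s\in\mathcal T$, converge jointly in finite-dimensional distributions. Denote the limits by $W$ and $\Delta(s)$. The process $\Delta$ is linear, centered and Gaussian, with covariance $E(ss')$.

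Fix a pair $(a,b)$ and a direction $\alpha$ with $u_a-u_b\equiv c$. For each real $x$, Lemma 2(ii) provides a path with direction $x\alpha$ on which the pair stays proportional. Pairwise regularity and Le Cam's third lemma give
$$E\big[(W_a-W_b)\,e^{x\Delta(s)-x^2\|s\|^2/2}\big]=E(W_a-W_b)+xc.$$
Because $W$ has finite second moments, we may differentiate at $x=0$:
$$\operatorname{Cov}\{W_a-W_b,\Delta(s)\}=c.\tag{8}$$

For bounded $v$, let $\ell_{ab}(v)$ be the covariance on the left of (8) for the direction $R_av$. By Lemma 2(i) and the Cauchy–Schwarz inequality, $\ell_{ab}$ extends to a bounded linear functional on $L_2[0,T_0]$. By (8), $\ell_{ab}(1)=1$.

For an arbitrary direction $\alpha$, the direction $\alpha-R_a(u_a-u_b)$ satisfies (8) with $c=0$. Hence, for every direction,
$$\operatorname{Cov}\{W_a-W_b,\Delta(s)\}=\ell_{ab}(u_a-u_b).\tag{9}$$

**Step 2: transitivity forces a common weight.** For $J\ge2$, sum (9) around the cycle $0,1,\dots,J,0$. The left sides cancel, so
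$$\sum_z\ell_{z,z+1}(u_z-u_{z+1})=0,$$
with indices taken modulo $J+1$. For the direction $R_zv$, this reads $\ell_{z,z+1}(v)=\ell_{z-1,z}(v)$. All functionals on the cycle are therefore equal. For $J=1$, only $\ell_{01}$ is needed.

By the Riesz theorem, the common functional is $v\mapsto\int kv\,d\Lambda_0$, where $\int k\,d\Lambda_0=1$. Summing along the cycle and using (4) and $d\Lambda_z=\theta_z\,d\Lambda_0$, we obtain
$$\operatorname{Cov}\{W_z,\Delta(s)\}=\int k(u_z-u_0)\,d\Lambda_0=E[\{\varphi_z(k)-\varphi_0(k)\}s].\tag{10}$$
By continuity, the two outer expressions agree for all $s\in\mathcal T$. Thus $E_z=W_z-\Delta\{\varphi_z(k)-\varphi_0(k)\}$ is uncorrelated with the whole process $\Delta$. Therefore
$$\mathcal V(\hat\tau)=V(k)+\sum_{a<b}E(E_a-E_b)^2\ge V^*.\tag{11}$$

**Step 3: sharpness.** We use augmentation for coarsened data [22]. For each arm $z$ and monomial $b$, form the statistics
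$$\frac1n\sum_i[\mathbf 1\{Z_i=z\}-e_z(X_i;\hat\gamma)]\,b(X_i),\qquad \frac1n\sum_i\mathbf 1\{Z_i=z\}(1-\delta_i)\{b(U_i,X_i)-\bar b_z(U_i)\}.$$
Here $\bar b_z(t)$ is the unweighted mean of $b(t,X)$ among the units of arm $z$ at risk at $t$. Enumerate these statistics as $\hat C_1,\hat C_2,\dots$.

At every law in the model they are asymptotically linear with limit zero. For the first type, the influence function is the residual of $[\mathbf 1\{Z=z\}-e_z]b$ after projection on $\pi$. For the second type, it is
$$\mathbf 1\{Z=z\}\int\big[b(t,X)-E\{b(t,X)\mid Z=z,U\ge t\}\big]\,dM^c(t),$$
where $M^c$ is the censoring martingale. Indeed, by (A4) the compensator of the statistic vanishes. Replacing the bounded predictable process $\bar b_z$ by its limit costs $o_p(n^{-1/2})$, by the martingale isometry.

Conditioning and martingale representation decompose the mean-zero functions in $L_2(P)$ orthogonally as
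$$\mathcal A_X\oplus\mathcal A_Z\oplus\mathcal A_T\oplus\mathcal A_C.$$
The first summand consists of functions of $X$, and the second of functions of $(X,Z)$ with mean zero given $X$. The last two consist of integrals of functions of $(t,X,Z)$ against the conditional event and censoring martingales [22].

Bounded hazard perturbations are dense, so $\mathcal T=\mathcal A_X\oplus\operatorname{span}(\pi)\oplus\mathcal A_T$. Let $\mathcal A_C^0\subset\mathcal A_C$ correspond to integrands free of $X$. Polynomials are dense in $L_2$ on bounded sets. Hence the influence functions of the $\hat C_l$ have closed span
$$\mathcal C=\{\mathcal A_Z\ominus\operatorname{span}(\pi)\}\oplus(\mathcal A_C\ominus\mathcal A_C^0).$$

Under the $w$-weighted law of arm $z$, the times $T$ and $C$ are independent with survival functions $S_z$ and $G_z$. Under that law, $M_z$ and $M^c$ are orthogonal martingales. Since also $\pi\perp\mathcal A_C$, we have $\int k\,d\xi_z\perp\mathcal A_C^0$. Consequently
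$$\theta_z^{-1}\int k\,d\xi_z-\varphi_z(k)\in\mathcal C.\tag{12}$$

Fix a dense sequence $t_1,t_2,\dots$ in $(0,T_0]$. For $z\ge1$, define
$$\tilde\tau_z^{(m)}=\sum_{l\le m}\nu_l\log\frac{\hat\Lambda_z(t_l)}{\hat\Lambda_0(t_l)}-\sum_{l\le m}c_{zl}\hat C_l,\qquad\sum_{l\le m}\nu_l=1.$$
Choose the coefficients to minimize the plug-in total asymptotic variance, computed as if they were fixed, plus $m^{-1}$ times their sum of squares. For fixed $m$ this quadratic is uniformly strictly convex, so its minimizer converges in probability to the population minimizer.

For a proportional pair, every $\log\{\hat\Lambda_a(t_l)/\hat\Lambda_b(t_l)\}$ estimates the same number, and every $\hat C_l$ is $O_p(n^{-1/2})$. Estimating the coefficients therefore has no first-order effect on that contrast. By (4), $\sum_l\nu_l=1$ and $\mathcal C\perp\mathcal T$, the estimator is pairwise regular at every law.

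At a fully proportional law, the first sum has influence function
$$\theta_z^{-1}\int k\,d\xi_z-\int k\,d\xi_0,\qquad k=\sum_l\nu_l\frac{\mathbf 1_{[0,t_l]}}{\Lambda_0(t_l)}.$$
Such step functions are dense in $\{k:\int k\,d\Lambda_0=1\}$, and $V$ is continuous by (4). By (12), for every $\eta>0$ some fixed finite set of coefficients has total variance at most $V^*+\eta$. Its penalty tends to zero as $m\to\infty$. Hence $\limsup_m\mathcal V(\tilde\tau^{(m)})\le V^*$, and (a) gives the reverse inequality.

**Step 4: the explicit bound.** Under the condition of (c), $M_z$ is a martingale given $X$ and $Z=z$. The correction for $\hat\gamma$ in $\xi_z$ therefore vanishes.

For bounded $k$, the function $\theta_z^{-1}\int k\,d\xi_z$ is the score obtained by multiplying the conditional hazard of arm $z$ by $1+\epsilon wk/(\theta_zy_z)$. It lies in $\mathcal T$, and by (4) this extends to all $k\in L_2$. Thus it equals $\varphi_z(k)$. These functions are orthogonal across arms, and
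$$\|\varphi_z(k)\|^2=\int\frac{k^2\kappa_zS_zG_z}{\theta_z^2y_z^2}\,d\Lambda_z=\int\frac{k^2}{\theta_zr_z}\,d\Lambda_0,$$
with $r_z$ given by (R2). By the Cauchy–Schwarz inequality,
$$V(k)=J\int\frac{k^2}{K}\,d\Lambda_0\ge\frac J{\int K\,d\Lambda_0},\tag{13}$$
with equality exactly for $k^*=K/\int K\,d\Lambda_0$. By (7), the RSO contrasts have influence functions $\varphi_a(k^*)-\varphi_b(k^*)$, so RSO attains the bound.

If another estimator attains it, (11) forces $k=k^*$ and $E_z=0$ in every subsequential limit. Hence $W_{nz}-\Delta_n\{\varphi_z(k^*)-\varphi_0(k^*)\}\to_p0$, which proves equivalence with RSO. ∎

### A.6 Proof of Theorem 4

(a) Let $x(t)=\{\theta_zy_z(t)\}_{z=0}^J$, and define
$$\mathcal I(t)=\operatorname{diag}(x)-\frac{xx'}{\sum_zx_z},\qquad \bar{\mathcal I}=\int\mathcal I(t)\,d\Lambda_0(t).$$
At the true $\tau$, the left side of (2) equals
$$\sum_j\int(\mathbf 1\{j=z\}-\hat p_z)\,\hat y_j\,d(\hat\Lambda_j-\Lambda_j).$$
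By Lemma 1, the pooled estimator is asymptotically linear. Along a path, its shift $\sigma$, normalized by $\sigma_0=0$, satisfies
$$\bar{\mathcal I}\sigma=\int\mathcal I(t)u(t)\,d\Lambda_0(t).\tag{14}$$
Both matrices have the constant vectors as their null space. Thus (14) shows that the pooled estimator is regular along fully proportional paths.

If it is pairwise regular, (10) gives $\sigma_z=\int k(u_z-u_0)\,d\Lambda_0$. By Lemma 2(i), $u$ is an arbitrary bounded vector function. Hence $\mathcal I(t)=k(t)\bar{\mathcal I}$ almost everywhere. For distinct $a,b,j$, the ratio $x_a/x_b=\mathcal I_{aj}(t)/\mathcal I_{bj}(t)$ is then constant.

Conversely, constant ratios imply $\mathcal I(t)=k(t)\bar{\mathcal I}$ for some $k$ with $\int k\,d\Lambda_0=1$. Then (14) gives pairwise regularity.

(b) Put $d_z=\int\theta_zr_z\,d\Lambda_0$. The direction in Step 4 with score $s_z=\varphi_z(\theta_zr_z)$ multiplies the conditional hazard of arm $z$ by $1+\epsilon wy_z(0)/\kappa_z$. It has $u_z\equiv1$, $u_j\equiv0$ for $j\ne z$, and $\|s_z\|^2=d_z$.

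We may assume $\mathcal V(\bar\tau)<\infty$. By Lemma 2(ii), the argument for (8) applies to $\bar\tau$ with $s=s_a/d_a-s_b/d_b$. For this direction,
$$c=\|s\|^2=1/d_a+1/d_b.$$
By the Cauchy–Schwarz inequality, the limiting variance for the pair is at least $1/d_a+1/d_b$. Thus $\mathcal V(\bar\tau)\ge J\sum_z1/d_z$.

Kantorovich's inequality states that $E(R)E(1/R)\le(1+\rho)^2/(4\rho)$ for a positive variable with $\sup R\le\rho\inf R$. Take $k=g/\int g\,d\Lambda_0$, and apply it to $R=\theta_zr_z/k$ under the probability measure $k\,d\Lambda_0$. This gives
$$\int\frac{k^2}{\theta_zr_z}\,d\Lambda_0\le\frac{(1+\rho)^2}{4\rho}\,\frac1{d_z}.$$
Summing over $z$ and using (13) proves the bound.

For sharpness, take a randomized trial with a common survival curve $S$ and two periods. Let $g$ equal $S$ in the first period and $S/\rho$ in the second, with the periods chosen to have equal mass under $g\,d\Lambda_0$. Let all censoring curves equal 1 in the first period.

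Allocate fractions $\rho\eta$ and $\eta$ to arms 1 and 2, and set their second-period censoring curves to $\rho^{-2}$ and 1. The other arms share the remaining units equally and have second-period censoring curve $\rho^{-1}$. Over the two periods, $r_1/g=\eta(\rho,1)$ and $r_2/g=\eta(1,\rho)$, while the other ratios are constant. Therefore, as $\eta\to0$,
$$K\sim\frac{\eta\rho}{1+\rho}\,g,\qquad d_1=d_2=\frac{\eta(1+\rho)}2\int g\,d\Lambda_0.$$

Let $\bar\tau$ be the ordinary unweighted Cox estimator, whose asymptotic covariance is its inverse information [21]. The information block for arms 1 and 2 is $\operatorname{diag}(d_1,d_2)+O(\eta^2)$. The cross block is $O(\eta)$, and the remaining block, if present, has a nonsingular limit. Thus $\mathcal V(\bar\tau)\sim2J/d_1$, and $V^*/\mathcal V(\bar\tau)\to(1+\rho)^2/(4\rho)$. ∎

### A.7 Proof of Theorem 5

We compress supports by conjugation, a standard device for groups of homeomorphisms (see, for example, [23]). Assume $D<\infty$ and $T_0=1$. Put
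$$\chi(A,B)=\psi(A,B)-\log\{\Lambda_A(1)/\Lambda_B(1)\}.$$
This function has the same defect $D$ and vanishes on proportional pairs.

Let $\bar A$ have cumulative hazard $\Lambda_A/\Lambda_A(1)$, unit size and no censoring before time 1. Since $A$ and $\bar A$ are proportional, two applications of the defect bound give
$$|\chi(A,B)-\chi(\bar A,\bar B)|\le2D.$$

The normalized arms form the group of increasing bi-Lipschitz bijections of $[0,1]$. Define $q(f)=\chi(f,\mathrm{id})$. Rank invariance gives $\chi(f,g)=q(f\circ g^{-1})$. Hence
$$q(\mathrm{id})=0,\qquad |q(f\circ g)-q(f)-q(g)|\le D.$$
It remains to show that $|q|\le D$.

By continuity, choose $\eta\in(0,1)$ such that $|q|\le1$ within distance $\eta$ of the identity. Suppose first that $f$ is the identity on $[c,1]$ for some $c\in(0,1)$. Choose a piecewise linear $g$ in the group with $g(c)=\eta$. For every iterate $f^m$, the map $g\circ f^m\circ g^{-1}$ is the identity on $[\eta,1]$, so it lies within $\eta$ of the identity. Repeated use of the defect bound gives
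$$m|q(f)|\le|q(g\circ f^m\circ g^{-1})|+(m+2)D\le1+(m+2)D.$$
Letting $m\to\infty$ yields $|q(f)|\le D$.

A general $f$ is the uniform limit, as $c\uparrow1$, of the maps equal to $cf(t/c)$ on $[0,c]$ and to $t$ on $[c,1]$. Continuity completes the proof of the inequality. The log cumulative hazard ratio plainly satisfies all three conditions with $D=0$. ∎

### A.8 Proof of Theorem 6

We use a fine-scale mixture, in the spirit of the hardness result for conditional independence testing in [24]. Choose $v\in\mathbb R^{J+1}$ with $c'v=0$ and
$$\beta=-\sum_zc_z\log\cosh v_z\ne0.$$
Such a $v$ exists. Otherwise, expansion at zero would show that $\sum_zc_zv_z^2$ vanishes on a hyperplane. A quadratic form with that property has rank at most two, whereas this one has rank at least three.

Use equal allocation and censor only at $T_0$. Under the null law, all hazards equal 1. For the alternatives, divide $[0,T_0]$ into $L$ equal cells, choose signs $\sigma_1,\dots,\sigma_L$, and on cell $l$ set
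$$\lambda_z(t)=\frac{e^{\sigma_lv_z}}{\cosh v_z}=1+\sigma_l\tanh v_z.$$
These hazards lie between fixed positive constants, and $\sum_zc_z\log\lambda_z(t)=\beta$ for every $t$. The likelihood ratio to the null is
$$\prod_{i=1}^n\lambda_{Z_i}(U_i)^{\delta_i}\exp\{U_i-\Lambda_{Z_i}(U_i)\}.$$

Average over independent uniform signs, holding fixed $n$ and a sample with distinct event times. For large $L$, the event times occupy different cells, so the product of the hazards has mean one. Each $U_i-\Lambda_{Z_i}(U_i)$ has mean zero and variance $O(1/L)$. All factors are bounded, so the averaged likelihood ratio tends to one.

By Scheffé's lemma, the mixture of alternatives converges to the null in total variation. The worst-case power of any test is therefore at most its size, which proves the claim.

For $c=(1,-1,-1,1)$, the choices $v=(0,x,-x,0)$ and $v=(x,0,0,-x)$ give $\beta=2\log\cosh x$ and $\beta=-2\log\cosh x$. These cover every nonzero value. ∎
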